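# For Smooth Ranking Distributions, Riffled Independence Along a Chain Is Approximately Equivalent to Independent Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Riffle independent models of rankings are used because they answer partial ranking queries quickly. We ask what such a model assumes about preferences. Call a distribution over rankings of $n$ items *smooth* if swapping two adjacent items changes its probability by a factor of at most $e^{\beta/n}$, with $\beta$ fixed. For every smooth distribution, we prove that two Kullback–Leibler distances agree up to a constant factor and an additive $O(\log n)$. One is the distance to the riffle independent chain models along any given item order. The other is the distance to the independent utility models with Lipschitz log-densities. A smooth distribution that nearly factors along one chain therefore nearly factors along every chain and across every two-way split. We also show that Thurstone and Plackett–Luce models with bounded parameter range lie within $O(1)$ and $O(\log\log n)$ nats, respectively, of a hierarchical riffle independent model. For smooth chain models, we obtain estimation without structure search and average-case approximate conditioning on incomplete rankings.

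## 1 Introduction

A distribution over rankings of $n$ items assigns $n!$ probabilities, so any usable model must assume some structure. Random utility models assume that each item receives an independent noisy score and that the scores are sorted. Riffle independent models [3] assume that groups of items are ranked separately and then interleaved. The first assumption is a theory of how preferences arise. The case for the second has been largely computational. Huang, Kapoor and Guestrin [1, 2] showed that riffle independent models can be conditioned on partial rankings in one pass over their parameters, and that no other subset observation decomposes along every hierarchy.

This leaves a modeling question open. *What does one assume about preferences by assuming riffled independence, and how much depends on the hierarchy chosen?*

In this paper, we answer the question for smooth distributions and for chains, the hierarchies that split off one item at a time. In this setting, *riffled independence and independence of utilities are nearly the same assumption.* The exact versions differ. Mallows models factor along a chain, but on four or more items no nondegenerate Mallows model arises from independent scores [7]. Our contributions are the following.

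- We show that any distribution within $K$ nats of a Lipschitz utility model is within $O(K+\log n)$ nats of a chain model along every item order (Theorem 10).
- Our main result is the converse. A smooth distribution within $L$ nats of one chain model is within $O(L+\log n)$ nats of an explicit Lipschitz utility model. If $L=0$, the distance is at most $\beta^2/2$ (Theorem 11). Thus, for smooth distributions, one chain controls all chains and all splits (Corollary 15).
- We bound the loss of a utility model along an arbitrary hierarchy by a sum of Fisher informations (Theorem 16). This covers Thurstone and Plackett–Luce models with bounded parameter range.
- For smooth distributions, we show that counting three-level ratings competes with the best chain, up to a constant factor and an additive $O(\log n)$. For smooth chain models, we approximately condition on incomplete rankings, with error averaged over the observation (Section 7).

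## 2 Riffled independence and independent utilities

Let $\Omega$ be a set of $n\ge2$ items, and let $\sigma(j)$ be the rank of item $j$. For $A\subseteq\Omega$, we write $\phi_A$ for the relative ranking of $A$ and $h_A$ for its law when $\sigma\sim h$. For disjoint $A,B$, the interleaving $\tau_{AB}$ records which ranks of $\phi_{A\cup B}$ belong to $A$. A *hierarchy* $\mathcal H$ is a recursive binary partition of $\Omega$. A ranking corresponds bijectively to its interleavings at the internal nodes together with its relative rankings at the leaves.

**Definition 1** (Loss). A distribution *factors along* $\mathcal H$ if these interleavings and leaf rankings are mutually independent. The *loss* $L_{\mathcal H}(h)$ is the minimum of $\mathrm{KL}(h\|g)$ over all $g$ that factor along $\mathcal H$. For a single split of $\Omega$ into $A$ and $B$, we write $L_{A|B}(h)$.

The minimum is attained by the product of the marginals. The loss is therefore a *total correlation*: the sum of the marginal entropies minus the joint entropy. We write $H$ for entropy and $I$ for mutual information, both in nats.

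**Chains.** A chain $c$ is given by a numbering of the items as $1,\dots,n$, with the nodes $[i]=\{1,\dots,i\}$ split into $[i-1]$ and $\{i\}$. Put $\sigma_i=\phi_{[i]}$, and let $X_i=\sigma_i(i)$ be the position at which item $i$ is inserted. Then $\sigma_i$ is equivalent to $(X_1,\dots,X_i)$, and the positions of items $l+1,\dots,i$ in $\sigma_i$ are equivalent to $(X_{l+1},\dots,X_i)$. A *chain model*, also called a repeated insertion model [4], makes the $X_i$ independent. It has $\binom n2$ free parameters, and

$$L_c(h)=\sum_{i}I_i,\qquad I_i=I(X_i;\sigma_{i-1}).$$

**Definition 2** (Utility model). A *utility model* $Q$ is the law of the ranking obtained by sorting independent continuous scores $U_j$, lowest first. We write $\mathbb Q$ for the law of the scores. The model is *$b$-Lipschitz* if the scores have densities $f_j$ on $[0,1]$ and each $\log f_j$ is $b$-Lipschitz.

**Example 3.** Logistic scores with locations in a bounded interval give a Lipschitz utility model. After all scores are passed through the logistic function, the densities are $e^{\theta}/(u+e^{\theta}(1-u))^2$.

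**Standard inequalities.** Throughout, $C$ denotes a constant that depends only on $b$, or on the parameter $\beta$ of Section 3, and may change from line to line. We use the variational inequality

$$\mathbb E_P f\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f. \tag{2.1}$$

Let $S=\sum_{j\in B}\psi_j(U_j)$, where $|\psi_j|\le a$ and each term is centered under a product law $\mathbb Q$. Hoeffding's lemma gives $\mathbb E_{\mathbb Q}\exp(S^2/(4a^2|B|))\le\sqrt2$. By (2.1), every law $P$ of the scores satisfies

$$\mathbb E_PS^2\le4a^2|B|\,\big(1+\mathrm{KL}(P_B\|\mathbb Q_B)\big). \tag{2.2}$$

Finally, if $|\log(p/q)|\le a$, then

$$\mathrm{KL}(p\|q)\le a^2/2\qquad\text{and}\qquad\chi^2(p\|q)\le2e^a\,\mathrm{KL}(p\|q). \tag{2.3}$$

Both directions of our equivalence apply (2.2) to the dyadic blocks $B_r=\{j:2^{r-1}<j\le2^r\}$, $r\ge0$. The next lemma sums the resulting bounds. Put $s(m)=\lceil\log_2m\rceil$.

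**Lemma 4** (Dyadic summation). *Let $e_1,\dots,e_n\ge0$ and $e(r,m)=\sum_{2^{r-1}<i\le m}e_i$. Suppose that for every $m\le n$,*

$$0\le y_m\le\sum_{r=0}^{s(m)}\Big[2^r\,(s(m)-r+1)\,(1+e(r,m))\Big]^{1/2}.$$

*Then $\sum_m y_m^2/m^2\le C(\log n+\sum_ie_i)$ for an absolute constant $C$.*

*Proof.* Set $e_i=0$ for $i>n$. If $s(m)=s$, Cauchy–Schwarz with weights $2^{r/2}$ gives

$$y_m^2\le C\,2^s\sum_{k=0}^s2^{-k/2}(k+1)\big(1+e(s-k,2^s)\big).$$

At most $2^s$ values of $m$ have $s(m)=s$, and each exceeds $2^{s-1}$. There are $O(\log n)$ values of $s$. For fixed $k$, each $e_i$ occurs in $e(s-k,2^s)$ for at most $k+1$ of them. The claim follows because $\sum_k2^{-k/2}(k+1)^2$ converges. ∎

## 3 Smooth distributions

Without a regularity condition, factoring along one chain need not imply even approximate factoring along another.

**Example 5.** Divide the items into triples, and rank the triples in a fixed order. Within each triple $\{x,y,z\}$, independently choose $y|x|z$ or $z|x|y$ with equal probability. Inserting each triple in the order $y,z,x$ gives loss $0$. Inserting it in the order $x,y,z$ gives loss $(n/3)\log2$.

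**Definition 6** (Smoothness). A distribution $h$ over rankings of $n$ items is *$\beta$-smooth* if $h(\sigma)\le e^{\beta/n}h(\sigma')$ whenever $\sigma$ and $\sigma'$ differ by a swap of adjacent items.

Examples include Mallows models with dispersion $e^{-\beta/n}$ and, more generally, all pairwise models $h(\sigma)\propto\exp\sum_{i<j}\theta_{ij}\mathbf 1[\sigma(i)<\sigma(j)]$ with $|\theta_{ij}|\le\beta/n$. Mixtures of $\beta$-smooth distributions are $\beta$-smooth.

Smoothness alone does not make the loss small. Consider an equal mixture of a Mallows model as above and its reversal, with component label $Z$. Along the central ranking, the $X_i$ are independent given $Z$. The loss is then at least $\sum_iI(X_i;Z)-\log2$, which grows linearly in $n$.

We will need smoothness to pass to subsets of items. This follows from a bound on the gaps between sorted scores.

**Lemma 7** (Gaps). *Let $(T_1,\dots,T_m)$ have a positive density on $\{0<t_1<\dots<t_m<1\}$ whose logarithm is $b$-Lipschitz in each coordinate, where $b>0$. Put $T_0=0$, $T_{m+1}=1$ and $G_k=T_k-T_{k-1}$. Then $\mathbb EG_k\le2e^b/m$ for $1\le k\le m+1$.*

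*Proof.* By reflection, we may assume that $r=m-k+1\ge m/2$. Change variables to $Y_l=(e^{bT_l}-1)/(e^b-1)$. The new density $\rho$ is nonincreasing in each coordinate. Given $Y_1,\dots,Y_{k-1}$, the probability that $Y_k>y$, for $y\ge Y_{k-1}$, is proportional to

$$(1-y)^r\int_{0<z_1<\dots<z_r<1}\rho\big(Y_1,\dots,Y_{k-1},\,y+(1-y)z_1,\dots,y+(1-y)z_r\big)\,dz .$$

The integral is nonincreasing in $y$, so this probability is at most $((1-y)/(1-Y_{k-1}))^r$. Hence $\mathbb E(Y_k-Y_{k-1})\le1/(r+1)$. The inverse change of variables has derivative at most $e^b$. ∎

The *canonical scores* of $\sigma\sim h$ are $U_j=T_{\sigma(j)}$, where $T_1<\dots<T_n$ are uniform order statistics independent of $\sigma$. Sorting these scores returns $\sigma$. Their joint density is $p(u)=n!\,h(\sigma(u))$, where $\sigma(u)$ is the ranking of $u$.

**Proposition 8.** *If $h$ is $\beta$-smooth, then for every $S\subseteq\Omega$, the distribution $h_S$ is $C$-smooth as a distribution on $|S|$ items.*

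*Proof.* Put $\lambda=\beta/n$, and let $p_S$ be the density of the canonical scores $U_S$. Moving one coordinate anywhere changes $p$ by a factor of at most $e^\beta$. So each $U_l$ with $l\notin S$ has conditional density at most $e^\beta$ given $U_S$. The number $N$ of such scores in an interval of length $\varepsilon$ thus has conditional mean at most $ne^\beta\varepsilon$. Since $N\le n$,

$$\mathbb E[e^{2\lambda N}\mid U_S]\le1+C\varepsilon. \tag{3.1}$$

Move one coordinate of $u_S$ by $\varepsilon$ without changing $\phi_S$. This performs $N$ adjacent swaps in the full ranking. By (3.1), $\log p_S$ is $C$-Lipschitz in each coordinate on each region where $\phi_S$ is constant.

Now exchange the scores of two items that are adjacent in $\phi_S$ and separated by a gap $G$. This performs $2N+1$ adjacent swaps, so it multiplies $p_S$ by at most $e^\lambda(1+CG)$. The exchange preserves volume, and maps the region $\{\phi_S=\pi\}$ onto the region of the swapped ranking $\pi'$. Lemma 7 gives

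$$h_S(\pi')/h_S(\pi)\le e^\lambda\big(1+C\,\mathbb E[G\mid\phi_S=\pi]\big)\le e^{C/|S|}.\qquad∎$$

## 4 From utilities to chains

In this section, we show that any distribution near a Lipschitz utility model is near a chain model along every order. The distribution itself need not be smooth.

**Single insertion.** Under a utility model, the ranking of the earlier items affects the next insertion only through the gaps between their scores. Integration by parts bounds this effect by sums of independent terms. The bound holds for each earlier ranking separately, which will let us change the law of that ranking.

**Lemma 9.** *Let $Q$ be $b$-Lipschitz, let $1\le m<n$, and put $p_\pi(k)=Q(X_{m+1}=k\mid\sigma_m=\pi)$. There are a distribution $q$ on $[m+1]$ and random functions $S_1(v),S_2(v)$ such that, for every $\pi$,*

$$\chi^2(p_\pi\|q)\le\frac C{m^2}\int_0^1\mathbb E_{\mathbb Q}\big[S_1(v)^2+S_2(v)^2\mid\sigma_m=\pi\big]\,dv.$$

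*For each $v$, both $S_1(v)$ and $S_2(v)$ have the form $\sum_{j\le m}\psi_j(U_j)$, with terms that are centered under $\mathbb Q$ and bounded by $C$.*

*Proof.* Apply the distribution function of $U_{m+1}$ to all scores. Then $V=U_{m+1}$ is uniform, and the other scores have densities $g_j$ with $|\log g_j|\le C$ and $|(\log g_j)'|\le C$. Write $X=X_{m+1}$, and define

$$\xi(v)=\sum_{j\le m}\big(\mathbf 1[U_j>v]-U_j\big)(\log g_j)'(U_j).$$

Given $\sigma_m=\pi$, the sorted scores have density $\rho(t)\propto\prod_lg_{\pi^{-1}(l)}(t_l)$. Let $G_1,\dots,G_{m+1}$ be their gaps, and let $\xi_k$ be the value of $\xi$ on the $k$th gap.

Consider the vector field $W_l(t)=\mathbf 1[l\ge k]-t_l$. It has divergence $-m$, it satisfies $W\cdot\nabla G_l=\mathbf 1[l=k]-G_l$, and $W\cdot\nabla\log\rho=\xi_k$. The field $G_kW$ is therefore tangent to every face $\{G_l=0\}$ of the simplex, and its divergence is $1-(m+1)G_k$. The divergence theorem, applied to $\rho\,G_kW$, gives

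$$\mathbb E\big[G_k\,(m+1-\xi_k)\mid\pi\big]=1.$$

Given the first $m$ scores, the event $X=k$ has probability $G_k$, and on this event $\xi(V)=\xi_k$. We obtain the exact formula

$$1/p_\pi(k)=\mathbb E\big[m+1-\xi(V)\mid\pi,\ X=k\big]. \tag{4.1}$$

Let $\gamma=\sum_{j\le m}g_j$ and $\Gamma(v)=\int_0^v\gamma$. Integration by parts gives $\mathbb E\xi(v)=m-\gamma(v)$. Put

$$S_1(v)=\xi(v)-\mathbb E\xi(v),\qquad S_2(v)=\sum_{j\le m}\mathbf 1[U_j<v]-\Gamma(v),\qquad a_k=1+\gamma(\Gamma^{-1}(k-1)).$$

Since $|\gamma'|\le C\gamma$, the function $\gamma\circ\Gamma^{-1}$ is $C$-Lipschitz. Also $S_2(V)=X-1-\Gamma(V)$. So (4.1) yields

$$|1/p_\pi(k)-a_k|\le C\,\mathbb E\big[|S_1(V)|+|S_2(V)|\ \big|\ \pi,\ X=k\big]. \tag{4.2}$$

Each $a_k$ lies between $m/C$ and $Cm$. Let $z=\sum_k1/a_k$, which lies between $1/C$ and $C$, and set $q(k)=1/(za_k)$. Lemma 7 gives $p_\pi(k)\le Cq(k)$. The function $Y(k)=1/(a_kp_\pi(k))$ has mean $z$ under $p_\pi$. Thus

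$$\chi^2(p_\pi\|q)=\sum_kp_\pi(k)\frac{p_\pi(k)}{q(k)}\Big(1-\frac{Y(k)}z\Big)^2\le C\operatorname{Var}_{p_\pi}Y\le C\,\mathbb E_{p_\pi}(Y-1)^2.$$

Now apply (4.2) and Jensen's inequality, and recall that $V$ is uniform and independent of the first $m$ scores. ∎

**Full chains.** We now sum over insertions.

**Theorem 10.** *For every distribution $h$, every $b$-Lipschitz utility model $Q$, and every chain $c$,*

$$L_c(h)\le C\big(\mathrm{KL}(h\|Q)+\log n\big).$$

*Proof.* Let $K_m=\mathrm{KL}(h_{[m]}\|Q_{[m]})$, with $K_0=0$, and put $e_m=K_m-K_{m-1}\ge0$. Let $r_\pi$ be the law of $X_{m+1}$ given $\sigma_m=\pi$ under $h$. Applying (2.1) to $\log(p_\pi/q)$ gives

$$\mathrm{KL}(r_\pi\|q)\le2\,\mathrm{KL}(r_\pi\|p_\pi)+\chi^2(p_\pi\|q).$$

Averaging over $\pi\sim h_{[m]}$, we get

$$I_{m+1}\le2e_{m+1}+\mathbb E_h\,\chi^2(p_{\sigma_m}\|q). \tag{4.3}$$

Let $P_m$ be the law of the scores whose density relative to $\mathbb Q$ is $(h_{[m]}/Q_{[m]})(\sigma_m)$, and let $P_0=\mathbb Q$. For every function $f$ of the scores, $\mathbb E_h\mathbb E_{\mathbb Q}[f\mid\sigma_m]=\mathbb E_{P_m}f$.

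For $l\le m$, we have $\mathrm{KL}(P_m\|P_l)=K_m-K_l$. Under $P_l$, the scores of the items after $l$ keep their product law. Take $l=\lfloor2^{r-1}\rfloor$. By data processing, the marginal of $P_m$ on $B_r\cap[m]$ has divergence at most $e(r,m)$ from the corresponding marginal of $\mathbb Q$.

Split $S_1(v)$ and $S_2(v)$ into dyadic blocks. By (2.2) and the triangle inequality, their norms in $L^2(P_m)$ are at most

$$C\sum_{r\le s(m)}\big[2^r(1+e(r,m))\big]^{1/2}.$$

By Lemmas 9 and 4, the last terms in (4.3) sum to at most $C(\log n+K_n)$. The first terms sum to $2K_n$. ∎

## 5 From chains to utilities

For the converse we must construct utilities from a ranking distribution. Let $Q_h$ be the utility model whose independent scores have the marginal densities of the canonical scores of $h$:

$$f_j(u)=n\sum_{k=1}^nh(\sigma(j)=k)\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}. \tag{5.1}$$

This model depends only on the first-order marginals of $h$, and not on any chain. Let $D(h)$ be the total correlation of the canonical scores. By data processing, $\mathrm{KL}(h\|Q_h)\le D(h)$.

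**Theorem 11** (Converse of Theorem 10). *Let $h$ be $\beta$-smooth. Then $Q_h$ is $(e^\beta-1)$-Lipschitz, and for every chain $c$,*

$$\mathrm{KL}(h\|Q_h)\le D(h)\le C\big(L_c(h)+\log n\big).$$

*If $h$ factors exactly along some chain, then $D(h)\le\beta^2/2$.*

The proof follows the dependence among the item ranks as the items are inserted. We use the following notation at stage $m$.

- $J_k$ is the item in position $k$ of $\sigma_m$, and $\mu_k$ is its law.
- $U^m$ is the vector of canonical scores of $\sigma_m$, and $D_m=D(h_{[m]})$.
- $\lambda_m$ is the largest change in $\log h_{[m]}$ under an adjacent swap, with $\lambda_1=0$.

By Proposition 8, $\lambda_m\le C/m$. Swapping positions $k$ and $k+1$ shows that $|\log(\mu_k/\mu_{k+1})|\le\lambda_m$. The discrete counterpart of $D_m$ is

$$\Delta_m=\sum_{j\le m}H(\sigma_m(j))-H(\sigma_m)-\log\frac{m^m}{m!}.$$

It vanishes when $\sigma_m$ is uniform.

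Let $J$ be an independent uniform item of $[m]$, with rank $K=\sigma_m(J)$ and score $U=U^m_J$. Both $K$ and $U$ are uniform. Given $U$, the variable $K-1$ is binomial with parameters $m-1$ and $U$. Let $K^*$ be a fresh draw from the law of $K$ given $U$. Then $(K,K^*)$ is exchangeable and

$$\mathbb E(K-K^*)^2=2(m-1)\,\mathbb E[U(1-U)]\le m/3. \tag{5.2}$$

**Lemma 12.** $D_m\le\Delta_m+(m\lambda_m)^2/6$.

*Proof.* The differential entropy of $U^m$ is $H(\sigma_m)-\log m!$. Expanding the definitions gives

$$D_m-\Delta_m=m\,[I(J;K)-I(J;U)]=m\,[H(J\mid U)-H(J\mid K)].$$

By the Gibbs inequality, $H(J\mid U)\le-\mathbb E\log\mu_{K^*}(J)$. Given $(K,K^*)$, the item $J$ has law $\mu_K$. The last bracket is therefore at most $\mathbb E\,\mathrm{KL}(\mu_K\|\mu_{K^*})$. By (2.3) and (5.2), this is at most $m\lambda_m^2/6$. ∎

**Single insertion.** Put $\ell_k=\log(\mu_k/\mu_{k+1})$, and define a centered function of $\sigma_m$ for each position $x$:

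$$Z_m(x)=\sum_{k=x}^{m-1}\big(\ell_k(J_k)-\mathbb E\,\ell_k(J_k)\big).$$

**Lemma 13.** $\Delta_{m+1}-\Delta_m\le I_{m+1}+m\lambda_m^2/2+\mathbb EZ_m(X_{m+1})$.

*Proof.* Write $X=X_{m+1}$, and let $K'=K+\mathbf 1[X\le K]$ be the new rank of $J$. By the definition of $\Delta$,

$$\Delta_{m+1}-\Delta_m=I_{m+1}+m\Big[H(K'\mid J)-H(K\mid J)-\log\frac{m+1}m\Big].$$

We have $H(K)=\log m$ and $H(K')\le\log(m+1)$, so the bracket is at most $H(J\mid K')-H(J\mid K)$. The Gibbs inequality gives $H(J\mid K')\le-\mathbb E\log\mu_{\min(K',m)}(J)$. Hence

$$m\,[H(J\mid K')-H(J\mid K)]\le\sum_{k=1}^{m-1}\mathbb E\big[\mathbf 1[X\le k]\,\ell_k(J_k)\big].$$

Finally, $\mathbb E\,\ell_k(J_k)=\mathrm{KL}(\mu_k\|\mu_{k+1})\le\lambda_m^2/2$ by (2.3). ∎

If $h$ factors along the chain, the last term of Lemma 13 vanishes. Otherwise, we need to control the fluctuations of $Z_m(x)$. Let $y_m$ be the largest standard deviation of $\sum_ka_k(J_k)$ over all functions $a_k:[m]\to[-1,1]$. These functions may vary irregularly with $k$. Smoothness of $h$ nevertheless lets us replace ranks by scores.

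**Lemma 14.** *We have $y_m\le C\sqrt m+\sup_\psi\operatorname{sd}\big(\sum_{j\le m}\psi_j(U_j^m)\big)$, where the supremum is over functions with $|\psi_j|\le1$.*

*Proof.* The matrix $w(k,l)=\Pr(K^*=l\mid K=k)$ is symmetric and stochastic. Write $\sum_ka_k(J_k)=R_1+R_2$, where

$$R_1=\sum_{k,l}w(k,l)\,a_k(J_l),\qquad R_2=\sum_{k,l}w(k,l)\,t_{kl},\qquad t_{kl}=a_k(J_k)-a_k(J_l).$$

With $\psi_j(u)=\sum_k\Pr(K=k\mid U=u)\,a_k(j)$, we have $R_1=\mathbb E[\sum_j\psi_j(U^m_j)\mid\sigma_m]$. Conditional expectation does not increase variance, so it remains to show that $\mathbb ER_2^2\le Cm$.

Let $\pi'$ be the ranking $\pi$ with positions $k$ and $l$ exchanged. This exchange reverses the sign of $t_{kl}$. It changes $R_2$ by at most $8$, since $R_2$ is a sum of one term per position and each term is bounded by $2$. It is a product of fewer than $2|k-l|$ adjacent swaps when $k\ne l$, so

$$|h_{[m]}(\pi)-h_{[m]}(\pi')|\le C\,\frac{|k-l|}m\,h_{[m]}(\pi).$$

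These three facts give

$$\mathbb E[t_{kl}R_2]=\frac12\sum_\pi t_{kl}(\pi)\big[h_{[m]}(\pi)R_2(\pi)-h_{[m]}(\pi')R_2(\pi')\big]\le C\,\frac{|k-l|}m\,\mathbb E|R_2|+8 .$$

By (5.2), $\sum_{k,l}w(k,l)|k-l|\le m^{3/2}$. Multiplying by $w(k,l)$ and summing, we get $\mathbb ER_2^2\le C\sqrt m\,\mathbb E|R_2|+8m$. This implies $\mathbb ER_2^2\le Cm$. ∎

**Full chains.** A direct summation of Lemma 13 loses a logarithmic factor. We remove it by applying the resulting weaker bound to each dyadic block.

*Proof of Theorem 11.* **The Lipschitz bound.** Fix $j$, and put $M_k=h(\sigma(j)=k)$ and $\omega_k(u)=\binom{n-2}{k-1}u^{k-1}(1-u)^{n-1-k}$. From (5.1),

$$f_j=n\sum_{k<n}\big[(1-u)M_k+uM_{k+1}\big]\omega_k,\qquad f_j'=n(n-1)\sum_{k<n}(M_{k+1}-M_k)\,\omega_k .$$

Since $|M_{k+1}-M_k|\le(e^{\beta/n}-1)\min(M_k,M_{k+1})$, we get $|f_j'|\le n(e^{\beta/n}-1)f_j\le(e^\beta-1)f_j$.

**Exact factorization.** Suppose that $L_c(h)=0$. Take two rankings of $[m]$ that differ by an adjacent swap, and append $m+1,\dots,n$ to both. Their probability ratio is unchanged, so $\lambda_m\le\beta/n$. Also $\mathbb EZ_m(X_{m+1})=0$ by independence. Since $\Delta_1=0$, Lemmas 13 and 12 give $D(h)\le\beta^2/4+\beta^2/6\le\beta^2/2$.

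**The general recursion.** Let $r_\pi$ be the law of $X_{m+1}$ given $\sigma_m=\pi$, and let $\bar r$ be its unconditional law. By Proposition 8, all their entries are within a factor $C$ of $1/(m+1)$. Each $Z_m(x)$ is centered and has standard deviation at most $\lambda_my_m$. By Cauchy–Schwarz and (2.3),

$$\mathbb EZ_m(X_{m+1})=\mathbb E\sum_x\big(r_{\sigma_m}(x)-\bar r(x)\big)Z_m(x)\le\sqrt{\mathbb E\chi^2(r_{\sigma_m}\|\bar r)}\ \lambda_my_m\le C\sqrt{I_{m+1}}\,\frac{y_m}m.$$

Lemma 13 now reads

$$\Delta_{m+1}-\Delta_m\le I_{m+1}+\frac Cm+C\sqrt{I_{m+1}}\,\frac{y_m}m. \tag{5.3}$$

**First pass.** Suppose that $\sigma_l$ is uniform for some $1\le l\le m$, so that $\Delta_l=0$. Put

$$L'=\sum_{l<i\le m}I_i,\qquad\Lambda=1+\log(m/l),\qquad D^*=\max_{l\le k\le m}D_k.$$

Apply (2.2) with the product of the marginals of $U^k$ as reference law. With Lemma 14, this gives $y_k^2\le Ck(1+D_k)$. Summing (5.3) from $l$, and using Lemma 12 and Cauchy–Schwarz, we obtain

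$$D^*\le L'+C\Lambda+C\sqrt{L'\Lambda(1+D^*)}.$$

Therefore

$$D_m\le C\,(1+\log(m/l))\Big(1+\sum_{l<i\le m}I_i\Big). \tag{5.4}$$

**Second pass.** Return to a general $\beta$-smooth $h$. Fix $m$ and $r\le s(m)$, and put $l=\lceil2^{r-1}\rceil$. Let $h'$ be obtained from $h$ by permuting the labels $1,\dots,l$ uniformly at random. It is a mixture of $\beta$-smooth distributions, so it is $\beta$-smooth.

Under $h'$, the ranking $\sigma_l$ is uniform and independent of $(X_i)_{i>l}$, and the law of $(X_i)_{i>l}$ is unchanged. This has two consequences. First, for $i>l$, the information $I(X_i;\sigma_{i-1})$ under $h'$ is at most $I_i$. Second, the scores $U^m_j$ with $j\in B_r\cap[m]$ have the same joint law under $h$ and $h'$. (For $r=0$ we simply have $h'=h$.)

Apply (5.4) to $h'$, and take $e_i=I_i$ in the notation of Lemma 4. The total correlation of the scores in $B_r\cap[m]$ is at most that of all $m$ scores under $h'$, hence at most

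$$C\,(s(m)-r+1)\,(1+e(r,m)).$$

Use (2.2) on each block, followed by the triangle inequality and Lemma 14. The numbers $y_m/C$ then satisfy the hypothesis of Lemma 4, with the term $C\sqrt m$ absorbed by the block $r=s(m)$. Hence

$$\sum_my_m^2/m^2\le C(\log n+L_c(h)).$$

Summing (5.3) once more, and using Lemma 12 and Cauchy–Schwarz, gives

$$D(h)\le L_c(h)+C\log n+C\sqrt{L_c(h)\,(\log n+L_c(h))}\le C(L_c(h)+\log n).\qquad∎$$

Together, Theorems 10 and 11 identify the two assumptions. Let $\operatorname{dist}_b(h)$ be the infimum of $\mathrm{KL}(h\|Q)$ over $b$-Lipschitz utility models $Q$.

**Corollary 15** (One chain controls all chains and splits). *Let $h$ be $\beta$-smooth, and let $b\ge e^\beta-1$. For every chain $c$, the quantities*

$$L_c(h)+\log n\qquad\text{and}\qquad\operatorname{dist}_b(h)+\log n$$

*agree up to a factor depending only on $\beta$ and $b$. Moreover, for every chain $c'$ and every split $A|B$,*

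$$\max\big(L_{c'}(h),\,L_{A|B}(h)\big)\le C\big(L_c(h)+\log n\big).$$

*Proof.* Only the claim about splits needs an argument. We have $L_{A|B}=I(\phi_A;\tau_{AB},\phi_B)+I(\phi_B;\tau_{AB})$. Along a chain that lists $A$ first, $\phi_A$ and $(\tau_{AB},\phi_B)$ are functions of disjoint sets of insertion positions. The first term is thus at most the loss of that chain. Likewise, the second term is at most the loss of a chain that lists $B$ first. ∎

Corollary 15 is a counterpart, for priors, of the complete decomposability of observations studied in [1]. A property stated for one hierarchy turns out to describe all chains and all single-layer hierarchies at once.

## 6 General hierarchies

We now turn to arbitrary hierarchies and to the two classical utility models, whose tails keep them outside the Lipschitz class. In this section, the scores are independent and have positive, locally Lipschitz densities $f_j$ on a common open interval.

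For a set $A$ of items, let $\bar f$ and $\bar F$ be the average density and distribution function over $A$. Let $\operatorname{Var}_x$ denote variance over an item $j\in A$ drawn with probability proportional to $f_j(x)$. Define the weighted Fisher information

$$\mathcal J(A)=\int\frac{\bar F(x)(1-\bar F(x))}{\bar f(x)}\operatorname{Var}_x\big[(\log f_j)'(x)\big]\,dx.$$

It is zero when the scores in $A$ are identically distributed.

**Theorem 16.** *For every such utility model $Q$ and every hierarchy $\mathcal H$,*

$$L_{\mathcal H}(Q)\le\sum_{A}\mathcal J(A),$$

*where the sum is over the nodes other than the root. In particular, $L_{A|B}(Q)\le\mathcal J(A)+\mathcal J(B)$.*

*Proof.* Let $T^A$ be the sorted scores of $A$. For sibling nodes $A$ and $B$, the pairs $(\phi_A,T^A)$ and $(\phi_B,T^B)$ are independent, and $\tau_{AB}$ is a function of $(T^A,T^B)$. Summing over internal nodes,

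$$L_{\mathcal H}(Q)=\sum I(\tau_{AB};\phi_A,\phi_B)\le\sum\big[I(\phi_A;T^A)+I(\phi_B;T^B)\big].$$

It therefore suffices to prove $I(\phi_A;T^A)\le\mathcal J(A)$ when the right side is finite.

Let $m=|A|$, and apply $\bar F$ to the scores. Their densities $g_j$ on $(0,1)$ now satisfy $\sum_jg_j=m$. A change of variables gives

$$m\,\mathcal J(A)=\sum_j\mathbb E\big[U_j(1-U_j)\,(\log g_j)'(U_j)^2\big]. \tag{6.1}$$

We use the logarithmic Sobolev inequality on the unit sphere $S^d$ [12]. If $\rho$ is a probability density relative to the uniform measure and $\sqrt\rho\in H^1$, then

$$\mathbb E_\rho\log\rho\le\frac1{2d}\,\mathbb E_\rho|\nabla\log\rho|^2.$$

For uniform $z\in S^{2m+1}\subset\mathbb C^{m+1}$, the sums $T_k=\sum_{l\le k}|z_l|^2$ have the law $\nu$ of $m$ uniform order statistics. Their spherical gradients satisfy

$$\nabla T_k\cdot\nabla T_l=4\big(\min(T_k,T_l)-T_kT_l\big)=4\int_0^1(\mathbf 1[T_k>v]-T_k)(\mathbf 1[T_l>v]-T_l)\,dv.$$

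Given $\phi_A=\pi$, the sorted scores have density $\rho_\pi\propto\prod_kg_{\pi^{-1}(k)}(T_k)$ relative to $\nu$. On the sphere, $\sqrt{\rho_\pi}$ is bounded, and it is locally Lipschitz off two subspheres of codimension two. These have zero capacity, so $\sqrt{\rho_\pi}\in H^1$ whenever its energy is finite. Applying the inequality and averaging over $\pi$ gives

$$I(\phi_A;T^A)\le\mathbb E_\pi\mathrm{KL}(\rho_\pi\nu\,\|\,\nu)\le\frac2{2m+1}\int_0^1\mathbb E\,\xi(v)^2\,dv,$$

where $\xi(v)=\sum_j(\mathbf 1[U_j>v]-U_j)(\log g_j)'(U_j)$.

By (6.1), the terms of $\xi(v)$ are square integrable for almost every $v$. They are independent, and their means sum to zero because $\sum_jg_j'=0$. So $\mathbb E\,\xi(v)^2$ is at most the sum of their second moments. By (6.1), that sum integrates to $m\mathcal J(A)$. ∎

**Corollary 17.** *The following bounds hold for all $n\ge3$.*

- *Consider a Thurstone model with scores $N(\theta_j,1)$ and $\theta_j\in[0,R]$. Every split has loss $O_R(1)$, and some hierarchy with singleton leaves has total loss $O_R(1)$.*
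- *Consider a Plackett–Luce model with weights $w_j\in[1,R]$. Every split has loss at most $2(R-1)$, and some hierarchy with singleton leaves has total loss $O_R(\log\log n)$.*

*Proof.* In both cases, build the hierarchy by repeatedly halving the parameter interval. Sets of items with equal parameters have $\mathcal J=0$ and are split arbitrarily. Level $r$ contributes at most $2^r$ nodes, each with parameters in an interval of length $\delta\le R2^{-r}$.

For the Thurstone model, the variance in $\mathcal J(A)$ is $\operatorname{Var}_x\theta=\frac d{dx}\mathbb E_x\theta$. It is at most $\delta^2/4$, and its integral is at most $\delta$. The Gaussian tail bound gives $\bar F(1-\bar F)/\bar f\le C_R/(1+|x|)$. Splitting the integral at $|x|=1/\delta$, we get

$$\mathcal J(A)\le C_R\,\delta^2\big(1+\log(1+1/\delta)\big).$$

This is summable over the hierarchy.

For the Plackett–Luce model, the scores are exponential with rates $w_j$. Here $(1-\bar F)/\bar f\le1$ and $\operatorname{Var}_xw=-\frac d{dx}\mathbb E_xw$, so $\mathcal J(A)\le\delta$. This proves the bound for splits.

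For the full hierarchy, put $t=4\log n$, and replace $f_j$ by the density proportional to $\exp(-w_j\min(x,t)-(x-t)_+)$. The bound $(1-\bar F)/\bar f\le1$ still holds, and the variance vanishes beyond $t$. Hence $\mathcal J(A)\le\min(\delta,\delta^2\log n)$, which sums to $O_R(\log\log n)$. The replacement changes the ranking law by $\varepsilon=O_R(n^{-3})$ in total variation. The loss is a signed sum of $n$ entropies of variables with at most $n!$ values. Each changes by at most $\varepsilon\log n!$ plus the binary entropy of $\min(\varepsilon,1/2)$. The loss therefore changes by $O_R(1)$. ∎

Corollary 17 bounds the cost of the independence assumption. The interleaving tables of these hierarchies, unlike those of a chain, may be exponentially large.

## 7 Inference and model estimation

**Estimation without structure search.** The estimator of [1] alternates between imputing full rankings and searching for a hierarchy. For smooth distributions, Corollary 15 limits what a search over chains can gain.

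Suppose that each respondent draws $\sigma\sim h$ and reports a three-level rating: the partial ranking with block sizes $(a-1,1,n-a)$, where $a$ is uniform on $[n]$ and independent of $\sigma$. Fix *any* chain. If the middle item is $j$, the rating reveals $X_j$. Estimate the law of each $X_j$ by add-one counting, and let $\hat g$ be the resulting chain model.

**Proposition 18.** *If $h$ is $\beta$-smooth, then $N$ independent ratings give*

$$\mathbb E\,\mathrm{KL}(h\|\hat g)\le C\Big(\min_cL_c(h)+\log n\Big)+\frac{n^3}{2N}.$$

*Proof.* The middle item is uniform and independent of $\sigma$. So item $j$ receives $N_j\sim\mathrm{Bin}(N,1/n)$ unbiased samples of $X_j$. Given $N_j$, the add-one estimator on $j$ outcomes has expected divergence at most $(j-1)/(N_j+1)$. Also $\mathbb E[1/(N_j+1)]\le n/N$. Finally, $\mathrm{KL}(h\|\hat g)$ is the loss of the chosen chain plus the sum of these divergences. Corollary 15 bounds that loss. ∎

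**Partial ranking queries.** A logarithmic divergence is enough for the average pairwise prediction error to vanish.

**Proposition 19.** *Let $g$ be a chain model with $\mathrm{KL}(h\|g)\le\kappa$. Let $\mathcal O$ be the partial ranking containing $\sigma\sim h$, with block sizes chosen independently of $\sigma$. Then*

$$\mathbb E\ \binom n2^{-1}\sum_{i<j}\Big|h\big(\sigma(i)<\sigma(j)\mid\mathcal O\big)-g\big(\sigma(i)<\sigma(j)\mid\mathcal O\big)\Big|\le\sqrt{8\kappa/n}.$$

*Proof.* Let $\kappa_{\mathcal O}$ be the divergence between the two posteriors. The chain rule gives $\mathbb E\kappa_{\mathcal O}\le\kappa$. Conditioning on a partial ranking preserves factorization [1, Proposition 11 and Theorem 17], so the $X_i$ are independent under $g(\cdot\mid\mathcal O)$. Marton's inequality for product measures [16] then couples the two posteriors so that their insertion vectors differ in at most $\sqrt{n\kappa_{\mathcal O}/2}$ coordinates on average.

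Changing one $X_i$ leaves the later items in place and cyclically shifts a run of the first $i$ items among their positions. The total displacement is at most $2(n-1)$. The number of reversed pairs is at most the total displacement [17]. The bound follows by Jensen's inequality. ∎

In particular, if $h$ is a smooth chain model with an unknown order, then $n^3$ ratings and an arbitrary order give average error $O(\sqrt{\log n/n})$.

**Beyond partial rankings.** A ranking of a subset, or a choice from a menu, is generally not completely decomposable [1, Theorem 18]. Both are sets of pairwise comparisons that form a forest, and utility models handle such observations easily. Theorem 11 transfers this ability to smooth chain models, on average over the observation.

**Proposition 20.** *Let $h$ be a $\beta$-smooth chain model, and let $0<\varepsilon<1$. Fix a partition of the rankings into events, each defined by a forest of comparisons, and let $\mathcal O$ be the event containing $\sigma\sim h$. One can draw a ranking whose law has total variation distance at most $\varepsilon$ from $h(\cdot\mid\mathcal O)$, in expectation over $\mathcal O$, using $M=\exp(O((1+\beta^2)/\varepsilon))$ proposals. Each proposal takes polynomially many arithmetic operations and $n$ draws from explicit polynomial densities on intervals.*

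*Proof.* The rank of each item evolves as a Markov chain under later insertions, so the polynomials (5.1) can be computed in polynomial time. To sample from their product conditioned on $\mathcal O$, integrate from the leaves of the forest to the roots, then sample in the reverse order. All messages are polynomials of degree at most $n^2$.

Draw $M$ such proposals. Select one with probability proportional to $h(\sigma(u))/\prod_jf_j(u_j)$, and return its ranking.

Let $P$ be the law of the canonical scores given $\mathcal O$, let $\eta$ be its density relative to the proposal law, and put $\kappa_{\mathcal O}=\mathbb E_P\log\eta$. The chain rule and Theorem 11 give $\mathbb E\kappa_{\mathcal O}\le D(h)\le\beta^2/2$. By Jensen's inequality, the selected point has density at least $\eta M/(\eta+M-1)$ relative to the proposal law. Its total variation distance from $P$ is thus at most

$$\mathbb E_P\min(1,\eta/M)\le M^{-1/2}+P\big(\log\eta>\tfrac12\log M\big)\le M^{-1/2}+\frac{2(\kappa_{\mathcal O}+1)}{\log M}.$$

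The last step uses Markov's inequality and $\mathbb E_P(\log\eta)_-\le1$. Now average over $\mathcal O$. ∎

**Related work.** The usual classification of ranking models treats order statistics models and stagewise models as separate families [5]. For identically distributed scores, the insertion positions are exactly independent [6], and the ranks are independent of the sorted scores. Theorems 10 and 16 are stability versions of these facts. Turvey [7] proved that Mallows models with dispersion other than $0$ or $1$ are not utility models for $n\ge4$, so some additive term is needed in Theorem 11. That theorem places the Mallows model with dispersion $e^{-\beta/n}$ within $\beta^2/2$ nats of a utility model.

The closest earlier correspondence is at the level of permutation limits. Starr [8] found the limit of Mallows models in this scaling, and Kenyon et al. [9] described limits by insertion processes. A limit does not determine the divergences studied here, which concern the entire distribution at finite $n$. Han and Niles-Weed [10] gave dimension-free bounds between a shuffled independent sample and an i.i.d. sample. Their bounds control the law of the sorted scores, whereas Theorem 16 needs that law conditioned on the ranking. Pérez [11] places insertion and riffle models in a common graphical framework, and Lu and Boutilier [18] give samplers for Mallows models under pairwise evidence.

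Several of our tools have precedents. Replacing ranks by uniform order statistics also underlies the empirical beta copula [13]. Lemma 14 uses Stein's exchangeable pairs in the manner of Chatterjee [14]. The principle that divergence controls the cost of importance sampling is developed by Chatterjee and Diaconis [15].

## 8 Conclusion

Riffled independence was recommended in [1] for the queries it makes easy. We have shown what it means as a statement about smooth preferences. Along a chain, it amounts to independence of Lipschitz utilities, up to a constant factor and an additive $O(\log n)$ in divergence. To the same accuracy, the choice of chain does not matter.

The unspecified constants in our proofs grow quickly with $\beta$, and we have not optimized them or tested the bounds on data. Example 5 shows that the comparison between chains needs some regularity. It remains open how far smoothness can be weakened, and which latent models correspond to hierarchies that split off several items at a time.

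## References

[1] J. Huang, A. Kapoor, C. Guestrin. Efficient probabilistic inference with partial ranking queries. *UAI*, 2011. arXiv:1202.3734.

[2] J. Huang, A. Kapoor, C. Guestrin. Riffled independence for efficient inference with partial rankings. *JAIR* 44, 2012.

[3] J. Huang, C. Guestrin. Uncovering the riffled independence structure of ranked data. *Electron. J. Statist.* 6, 2012.

[4] J.-P. Doignon, A. Pekeč, M. Regenwetter. The repeated insertion model for rankings: missing link between two subset choice models. *Psychometrika* 69, 2004.

[5] D. Critchlow, M. Fligner, J. Verducci. Probability models on rankings. *J. Math. Psych.* 35, 1991.

[6] A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* 8, 1962.

[7] L. Turvey. Permutations from ranking independent random variables. arXiv:2610.11895, 2026.

[8] S. Starr. Thermodynamic limit for the Mallows model on $S_n$. *J. Math. Phys.* 50, 2009.

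[9] R. Kenyon, D. Král', C. Radin, P. Winkler. Permutations with fixed pattern densities. *Random Structures Algorithms* 56, 2020.

[10] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[11] A. Pérez. Conditional independence and graphical models for rankings. arXiv:2611.04586, 2026.

[12] C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.* 48, 1982.

[13] J. Segers, M. Sibuya, H. Tsukahara. The empirical beta copula. *J. Multivariate Anal.* 155, 2017.

[14] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

[15] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[16] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

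[17] P. Diaconis, R. Graham. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B* 39, 1977.

[18] T. Lu, C. Boutilier. Effective sampling and learning for Mallows models with pairwise-preference data. *JMLR* 15, 2014.
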